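# CONE-CONVEX PROGRAMS THAT HAVE NO FINITE MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

## Abstract

For the problem of maximizing $f(x)$ subject to $g(x)\in B$, optimality can be characterized without a constraint qualification by means of faces and cones of constancy. We ask whether these can be replaced by a finite multiplier rule: a fixed system of polynomial conditions on the data, on finitely many multipliers in the polar cone $B^+$, and on finitely many real unknowns. Even for affine $f$ and $g$, no such rule exists when $B$ is a geometric cone, the polar of a geometric cone, or a $p$-order cone with irrational $p>1$, of dimension at least three. For rational $p$ with large numerator $a$, in a fixed dimension, the least number of unknowns in a rule of degree two lies between constant multiples of $(\log a/\log\log a)^{1/3}$ and $\log a$.

We also construct a differentiable convex constraint in two variables for which no polynomial system in its values and gradients at finitely many points characterizes optimality. It yields a cone in $\mathbb R^4$ with no rule even when unknowns in both $B$ and $B^+$ are admitted.

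*Subject classification (MSC 2020)*: 90C25, 90C46, 12H05.

## 1. Introduction

We study the limits of multiplier conditions for the problem

$$\text{(P)}\qquad \text{Maximize } f(x) \text{ such that } g(x)\in B,$$

where $B$ is a finite-dimensional closed convex cone containing no line, $f$ is concave and $g$ is $B$-concave.

Massam (1979) carried the conditions of Ben-Tal, Ben-Israel and Zlobec (1976), which need no constraint qualification, from the orthant to such cones. Her dual theorem gives a multiplier in $B^+$ under Slater's condition. Otherwise it places $-\nabla f(\bar x)$ in the polar of a generalized cone of constancy, defined through a face of $B$. Borwein and Wolkowicz (1981) gave the general theory in terms of the minimal face.

For affine data the face can sometimes be traded for further multipliers. Ramana (1997) did this for the semidefinite cone, Pólik and Terlaky (2007) treated symmetric cones, and Hu (2026) gave an exact dual for second-order cone programs that uses only second-order cones. Pataki (2013) and Liu and Pataki (2018) obtained exact duals for nice cones and for general cones, respectively. These contain a tangent space or a facial reduction cone, which must still be represented for each particular $B$. Both papers mention the $p$-order cones and the geometric and dual geometric cones of Glineur (2001).

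We show that for these three families, with $p$ irrational, the trade is impossible. No number of multipliers in $B^+$ suffices, even with arbitrary nonconvex polynomial constraints. We know of no earlier result of this kind. Obstructions to conic lifts, such as those of Saunderson (2020), concern convex representations and do not cover these rules. Transcendence of $B$ is not the explanation, since the exponential cone and the three-dimensional power cones do have rules.

The proof shows that a rule would define one of $t^q$, $e^{-t}$, $\log t$ by a system in which this function occurs only in certain combinations. We then deform a solution so as to preserve the combinations and change the function. The tool is the method of Ax (1971), which Bianconi (1997) used for other questions of non-definability. The invariance of entropy under derivations, used in Lemma 3.2, is familiar from Cathelineau (1988).

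Section 2 contains definitions and known lemmata. The deformation theorem is proved in Section 3, and the results on multiplier rules in Section 4. Section 5 deals with the classical problem of a single scalar constraint.

## 2. Preliminary results

A *polynomial formula* is a finite Boolean combination of conditions $P>0$ and $P=0$, where the $P$ are polynomials with real coefficients. Its degree is the largest of their degrees, taken to be at least one.

**DEFINITION 2.1.** A *finite multiplier rule* for $B$ on $X=\mathbb R^l$ is a polynomial formula $\mathcal R$ with the following property. For all affine $f,g$ on $X$, a feasible point $\bar x$ is optimal if, and only if, there are $\mu^1,\dots,\mu^k\in B^+$ and a real vector $w$ satisfying

$$\mathcal R\big(\nabla f(\bar x),\,g(\bar x),\,\nabla g(\bar x);\ \mu^1,\dots,\mu^k,\,w\big).$$

The *size* of the rule is the number of scalar unknowns in $\mu^1,\dots,\mu^k,w$.

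The Karush–Kuhn–Tucker conditions for the orthant are a rule of degree two. By Tarski's theorem every semialgebraic cone has a rule, of some degree. A rule on $\mathbb R^l$ gives one on every space of lower dimension.

**DEFINITION 2.2.** Let $m\ge2$, $1<p<\infty$ and $1/p+1/q=1$. In $\mathbb R^{1+m}$, with coordinates $y_0,\dots,y_m$, put

$$L_p=\Big\{y: y_0\ge \big(\textstyle\sum_{i\ge1}|y_i|^p\big)^{1/p}\Big\},\qquad G=\operatorname{cl}\Big\{y: y_0>0,\ \textstyle\sum_{i\ge1}e^{-y_i/y_0}\le1\Big\}.$$

Then $L_p^+=L_q$. The polar of the *geometric cone* $G$ is

$$G^+=\Big\{y: y_1,\dots,y_m\ge0,\ \ y_0\ge\textstyle\sum_{i\ge1}y_i\log\dfrac{y_i}{y_1+\dots+y_m}\Big\},$$

with $0\log 0=0$ (Glineur (2001)).

Given affine $f,g$ and a feasible $\bar x$, call $\mu$ *stationary* if $\mu g(\bar x)=0$ and $\nabla f(\bar x)+\mu\nabla g(\bar x)=0$. Put

$$\mathcal N=\{\nu\in B^+:\nu g(\bar x)=0,\ \nu\nabla g(\bar x)=0\}.$$

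The first lemma is one step of facial reduction.

**LEMMA 2.1.** *Let $B$ have nonempty interior and let $\nu\in\mathcal N$.*

(a) *If some $\mu\in(B\cap\nu^\perp)^+$ is stationary, then $\bar x$ is optimal. The converse holds if $B\cap\nu^\perp$ is polyhedral.*

(b) *If $\bar x$ is optimal, and $\mathcal N$ either equals $\{0\}$ or meets $\operatorname{int}B^+$, then some $\mu\in B^+$ is stationary.*

PROOF. The constraint is equivalent to $g(x)\in B\cap\nu^\perp$, so (a) follows from weak duality and Farkas' lemma. If $\mathcal N=\{0\}$, separation shows that Slater's condition holds. If $\nu\in\operatorname{int}B^+$, then $B\cap\nu^\perp=\{0\}$. In that case take a stationary $\mu$ from (a) and add a large multiple of $\nu$. ∎

For fields $K\subset F$ of characteristic zero, $\Omega_{F/K}$ denotes the space of Kähler differentials. The next lemma is Proposition 4 of Rosenlicht (1976); see also Ax (1971).

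**LEMMA 2.2.** *Let $K$ be algebraically closed in $F$. Suppose that $\sum c_i\,dh_i/h_i+dh=0$ in $\Omega_{F/K}$, where $c_i\in K$, $h_i\in F^*$ and $h\in F$. Then $h\in K$, and $c$ is a $K$-linear combination of integer vectors $e$ such that $\prod h_i^{e_i}\in K$.*

Rosenlicht states the case in which the $c_i$ are independent over $\mathbb Q$. The form above follows by expanding the $c_i$ in a basis over $\mathbb Q$.

**LEMMA 2.3** (Cartan). *If $\theta_1,\dots,\theta_r\in\Omega_{F/\mathbb R}$ are closed and independent over $F$, and $\sum f_i\theta_i$ is closed, then each $df_i$ lies in $\sum_jF\theta_j$.*

PROOF. Multiply $\sum df_j\wedge\theta_j=0$ by all the $\theta_j$ with $j\ne i$. ∎

The last lemma is a standard use of multiplier ideals. It is needed only for rational $p$.

**LEMMA 2.4.** *Let $Z\subset\mathbb C^l$ be an irreducible component, of codimension $r\ge1$, of the zero set of some polynomials of degree at most $d$. Then there are $r$ polynomials of degree at most $rd$ that vanish on $Z$ and have independent differentials at a general point of $Z$.*

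PROOF. Let $\mathfrak a$ be the ideal sheaf on $\mathbb P^l$ generated by the homogenizations of degree $d$. On a log resolution, consider the components $E_i$ of the divisor of $\mathfrak a$ that dominate $Z$, with multiplicities $r_i$ and discrepancies $b_i$. The number $c=\min(b_i+1)/r_i$ is the log canonical threshold at the generic point of $Z$, so $c\le r$.

At that point the multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^c)$ is defined by $\operatorname{ord}_{E_i}\ge\lfloor cr_i\rfloor-b_i$. These bounds are at most one, with equality for some $i$. Hence $\mathcal J$ is the ideal of $Z$ there.

By Nadel's theorem, $H^i(\mathbb P^l,\mathcal J(e-l-1))=0$ for $i>0$ and integers $e>cd$. Thus $\mathcal J$ is $\lfloor cd\rfloor$-regular, and $\mathcal J(\lfloor cd\rfloor)$ is globally generated by Mumford's theorem. (See Lazarsfeld (2004), Corollary 9.4.15 and Theorem 1.8.3.) Its sections supply the polynomials. ∎

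## 3. The function hidden in a cone

In this section $\varphi$ is one of the functions $t^q$ (with $q>1$), $e^{-t}$ and $-\log t$ on $(0,\infty)$. The following sets describe what a rule can learn about $\varphi$ from its multipliers.

**DEFINITION 3.1.** A *basic set* for $\varphi$, of degree $D\ge 1$, is the set of points $u$ in an open subset of $(0,\infty)^n$ that satisfy finitely many equations of the following kinds.

(i) Polynomial equations of degree at most $D$.

(ii) If $\varphi$ is $t^q$ or $e^{-t}$: affine equations in $\varphi(u_1),\dots,\varphi(u_n)$.

(iii) If $\varphi=-\log$: *balanced* equations $R_0(u)+\sum R_i(u)\,u_i\log u_i=0$. Here the $R_i$ are polynomials, and the form $\sum_{i\ge1} R_i\,du_i$ must vanish on the affine subspace defined by the affine equations of kind (i).

For example, $h+\sum\pi_i\log\pi_i=0$ is balanced in the presence of $\sum\pi_i=1$.

**THEOREM 3.1.** *Let $S\subset(0,\infty)^n$ be a basic set for $\varphi$ of degree $D$. Suppose that $u_2=\varphi(u_1)$ on $S$, and that $u_1$ takes uncountably many values on $S$. Then $\varphi=t^q$ with $q$ rational, and the numerator $a$ of $q$ in lowest terms satisfies*

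$$\log a\le 2n^2\log D+9n^3\log 2n. \tag{1}$$

We assume the hypotheses for the rest of the section. The proof consists of five lemmata.

A real analytic set is a countable union of connected analytic manifolds. Hence $S$ contains an analytic arc $u(t)$ with $\dot u_1\neq0$, and so $\dot u_2\ne0$. Put $v_i(t)=\varphi(u_i(t))$. By *the arc* we now mean $z(t)=(u(t),v(t))$ in $\mathbb R^{2n}$. On this space define, coordinatewise,

$$(\xi,\eta)=\begin{cases}(\log u,\ \log v)&\text{if }\varphi=t^q,\\ (-u,\ \log v)&\text{if }\varphi=e^{-t},\\ (-\log u,\ v)&\text{if }\varphi=-\log t,\end{cases}$$

and put $q=1$ in the last two cases. Let

$$\lambda=\eta-q\xi,\qquad \alpha=d\xi,\qquad\beta=d\eta,\qquad\omega=d\lambda=\beta-q\alpha .$$

Then $v_i=\varphi(u_i)$ means $\lambda_i=0$. The forms $\alpha_i,\beta_i,\omega_i$ are closed and rational, and the $\omega_i$ vanish along the arc.

Let $Z\subset\mathbb C^{2n}$ be an irreducible variety, defined over $\mathbb R$, that contains the arc. Write $F=\mathbb R(Z)$ and

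$$C=\{c\in\mathbb R^n: c\cdot\omega=0\text{ on }Z\}.$$

We call $Z$ *adapted* at a point $z_0$ of the arc if three conditions hold.

(Z1) The equations of $S$, with $v_i$ in place of $\varphi(u_i)$, hold on $Z$. So does $v_1=u_2$.

(Z2) $Z$ is nonsingular at $z_0$. Its real points near $z_0$ then form a connected manifold $M$, which is Zariski dense in $Z$.

(Z3) The map $\lambda:M\to C^\perp$ is a submersion.

Until Lemma 3.5, $Z$ is the Zariski closure of the arc. Then $F$ is a field of real meromorphic functions of $t$, and $\mathbb R$ is algebraically closed in $F$.

**LEMMA 3.1.** *Closed forms in $\Omega_{F/\mathbb R}$ that vanish along the arc and are independent over $\mathbb R$ are independent over $F$. The variety $Z$ is adapted at all points of the arc outside a discrete set.*

PROOF. Express the given forms through a maximal subfamily that is independent over $F$. By Lemma 2.3, the differentials of the coefficients vanish along the arc. The coefficients are therefore real constants, which proves the first statement.

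In particular the $\omega_i$ have rank $n-\dim C$ over $F$. They have this rank, and $Z$ is nonsingular, outside a proper subvariety of $Z$. Such a subvariety does not contain the arc. Condition (Z1) is clear. ∎

**LEMMA 3.2.** *The function $\varphi$ is not $-\log$.*

PROOF. Suppose that it is. For $c\in C$ we have $d(c\cdot v)+\sum c_i\,du_i/u_i=0$, so $\sum c_i\,du_i/u_i=0$ on $Z$ by Lemma 2.2.

Choose an analytic vector field $\partial$ on $M$ near $z_0$ with $\partial u_1\ne0$. The vector $\rho=(\partial u_i/u_i)_i$ takes its values in $C^\perp$. By (Z3) and the implicit function theorem, for small $\varepsilon\ne0$ there is $(u,v)\in M$ near $z_0$ with $\lambda+\varepsilon\rho=0$. That is,

$$-\log u_i=v_i+\varepsilon\,\partial u_i/u_i\qquad(1\le i\le n).$$

This point $u$ satisfies the polynomial equations and lies in the open set. For each balanced equation,

$$R_0+\sum R_iu_i\log u_i=\Big(R_0-\sum R_iu_iv_i\Big)-\varepsilon\sum R_i\,\partial u_i=0,$$

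by (Z1) and the definition of balance. Thus $u\in S$. But $-\log u_1=u_2+\varepsilon\,\partial u_1/u_1\ne u_2$, a contradiction. ∎

For the other two functions we take $u$ and $v$ from different points of $Z$.

**LEMMA 3.3.** *Let $\varphi$ be $t^q$ or $e^{-t}$, and let $Z$ be any variety adapted at $z_0$. No connected analytic submanifold $M'\subset M$ through $z_0$ has the following property.*

$(*)$ *If $c\in\mathbb R^n$ and $\tau\in\mathbb R$ satisfy $q\,c\cdot\alpha=c\cdot\beta=\tau\,du_2$ on $T_{z_0}M'$, then $\tau=0$, and $c\cdot\xi$ and $c\cdot\eta$ are constant on $M'$.*

*Consequently $\varphi$ is not $e^{-t}$.*

PROOF. Suppose that $M'$ has the property. Let $E$ be the space of all $c$ for which $c\cdot\xi$ and $c\cdot\eta$ are constant on $M'$. The map

$$\Phi(z',z'')=\big(\eta(z'')-q\xi(z'),\ u_2(z')-u_2(z'')\big)$$

sends $M'\times M'$ into $E^\perp\times\mathbb R$ and vanishes at $(z_0,z_0)$. By $(*)$, every $(c,\tau)$ annihilating its differential there lies in $E\times\{0\}$. So $\Phi$ is a submersion at that point, and it takes a value $(0,\varepsilon)$ with $\varepsilon\neq0$ at some nearby $(z',z'')$.

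Put $u=u(z')$. Then $\varphi(u_i)=v_i(z'')$ for all $i$. Condition (Z1) at $z'$ gives the equations of kind (i), and at $z''$ it gives those of kind (ii). Thus $u\in S$. But $\varphi(u_1)=v_1(z'')=u_2(z'')\ne u_2$, a contradiction.

Now suppose that $\varphi=e^{-t}$, and take the Zariski closure with $M'=M$. The hypothesis of $(*)$ gives $c\cdot\omega=0$ at $z_0$, so $c\in C$ by (Z3). Lemma 2.2, applied to $\sum c_i\,dv_i/v_i+d(c\cdot u)=0$, gives $c\cdot\alpha=c\cdot\beta=0$ on $Z$. Then $\tau=0$ because $\dot u_2\ne0$. So $(*)$ holds, which is impossible. ∎

From now on $\varphi=t^q$.

**LEMMA 3.4.** *The exponent $q$ is rational.*

PROOF. Suppose not. Let $\Gamma$ be the span over $\mathbb Q$ of the $\alpha_i$ and $\beta_i$ in $\Omega_{F/\mathbb R}$. By Lemma 2.2, its real span $\mathbb R\Gamma$ can be identified with $\mathbb R\otimes_{\mathbb Q}\Gamma$. Put

$$\Theta=\{c\cdot\alpha:c\in C\},\qquad K=\{h\in F: dh\in F\Theta\}.$$

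The set $K$ is a field, algebraically closed in $F$. Choose a basis $\theta_1,\dots,\theta_r\in\Theta$ of $F\Theta$ over $F$. We claim that $K=\mathbb R$.

Otherwise let $h_1,\dots,h_s$, with $s\ge1$, be a transcendence basis of $K$ over $\mathbb R$. Write $dh_j=\sum_i f_{ji}\theta_i$. The matrix $(f_{ji})$ has rank $s$, and its entries lie in $K$ by Lemma 2.3. So the $s$ elements $\sum_if_{ji}\otimes\theta_i$ of $K\otimes_{\mathbb R}\Theta$ are independent over $K$, and they map to zero in $\Omega_{F/K}$.

Let $\Gamma_K$ be the span over $\mathbb Q$ of the forms $dh/h$, where $h$ is a Laurent monomial in $u,v$ that belongs to $K$. By Lemma 2.2, our $s$ elements lie in $K\otimes_{\mathbb Q}\Gamma_K$. Therefore

$$\dim_{\mathbb R}(\Theta\cap\mathbb R\Gamma_K)\ge s. \tag{2}$$

Let $W_0$ be the rational vector space of pairs $(\gamma,\gamma')\in\Gamma^2$ such that $\gamma'-q\gamma$ vanishes along the arc. It contains every $(\alpha_i,\beta_i)$. Put $W=W_0\cap\Gamma_K^2$. If $\theta=c\cdot\alpha\in\mathbb R\Gamma_K$ with $c\in C$, then

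$$(\theta,q\theta)=(c\cdot\alpha,c\cdot\beta)\in\mathbb RW_0\cap\mathbb R\Gamma_K^2=\mathbb RW .$$

For $\zeta\in\mathbb C$ define $T_\zeta:\mathbb C\otimes W\to\mathbb C\otimes\Gamma$ by $T_\zeta(\gamma,\gamma')=\gamma'-\zeta\gamma$. By (2), $\dim\ker T_q\ge s$.

Since $q$ is irrational, there is a complex $q'\ne q$ and an isomorphism $\mathbb Q(q)\to\mathbb Q(q')$ taking $q$ to $q'$. The pencil $T_\zeta$ is defined over $\mathbb Q$, so $\dim\ker T_{q'}\ge s$ as well. The two kernels meet only in zero. Hence $T_q$ has rank at least $s$.

Thus $s$ of the forms $\gamma'-q\gamma$, with $(\gamma,\gamma')\in W$, are independent over $\mathbb R$. By Lemma 3.1 they are independent over $F$. They lie in the $s$-dimensional space $\sum F\,dh_j$, so they span it. But then $dh_1$ vanishes along the arc, and $h_1\in\mathbb R$. This contradiction proves the claim.

By the claim and Lemma 2.3, the $\theta_i$ span $\Theta$ over $\mathbb R$. Also $du_2\notin F\Theta$, since $u_2$ is not constant. Choose $z_0$ so that $Z$ is adapted and $\theta_1,\dots,\theta_r,du_2$ are independent there.

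Under the hypothesis of $(*)$ with $M'=M$, we have $c\in C$ by (Z3). So $q\,c\cdot\alpha-\tau\,du_2$ is a real combination of $\theta_1,\dots,\theta_r,du_2$ that vanishes at $z_0$. It follows that $\tau=0$ and $c\cdot\alpha=0$ on $Z$, whence $c\cdot\beta=0$ on $Z$. Thus $(*)$ holds, contrary to Lemma 3.3. ∎

For rational $q$ the Zariski closure sees the relations between $u_i$ and $v_i$. We replace it by a variety that sees only relations of low degree.

**LEMMA 3.5.** *The inequality* (1) *holds.*

PROOF. *Step 1: choice of $Z$.* Put $l=2n$. Consider the zero set in $\mathbb C^l$ of all polynomials of degree at most $d$ that vanish on the arc. Let $k(d)$ be the largest dimension of a component of this set that contains the arc. The function $k$ is nonincreasing, with values between $1$ and $l$. So $k(d)=k(l^2d)$ for some $d=Dl^{2j}$ with $0\le j< l$.

Let $Z$ be a component realizing $k(l^2d)$. By equality of dimensions, it is also a component of the zero set for degree $d$. Hence $\deg Z\le d^l$ by Bézout's inequality, and

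$$\text{a polynomial of degree at most } l^2d \text{ that vanishes on the arc vanishes on } Z. \tag{3}$$

This gives (Z1).

Take $P_1,\dots,P_r$ from Lemma 2.4, of degree at most $ld$. By (3) their real and imaginary parts vanish on $Z$, so we may take the $P_j$ real. By (3) again, their differentials are independent at a general point of the arc. Near such a point they define $Z$. Thus $Z$ is defined over $\mathbb R$ and (Z2) holds.

*Step 2: condition* (Z3). Write forms as rows in the basis $du_i/u_i,\ dv_i/v_i$. The rows $\omega_i$ are constant, and the rows $dP_j$ have entries of degree at most $ld$. Choose a maximal set $I$ such that the $dP_j$ and the $\omega_i$ with $i\in I$ are independent over $F$. Let $\Delta$ be a maximal minor of these rows that does not vanish on $Z$. By Cramer's rule,

$$\omega_j=\sum_{i\in I}(\Delta_{ji}/\Delta)\,\omega_i\quad\text{on }Z,$$

where $\Delta$ and the $\Delta_{ji}$ are real polynomials of degree at most $l^2d$. By (3), we can choose $z_0$ on the arc with $\Delta(z_0)\ne0$.

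By Lemma 2.3, $d(\Delta_{ji}/\Delta)\wedge\bigwedge_{i'\in I}\omega_{i'}=0$ on $Z$. Near $z_0$ the $\omega_{i'}$ are pointwise independent, and they vanish along the arc. So $\Delta_{ji}/\Delta$ is constant on the arc, and by (3) it is constant on $Z$. Hence $|I|=n-\dim C$, and (Z3) holds.

*Step 3: an integer pencil.* Take the normalization of the projective closure of $Z$. Let $U$ and $V$ be the matrices whose rows list the orders of $u_1,\dots,u_n$ and of $v_1,\dots,v_n$, respectively, along its prime divisors. Only finitely many rows are nonzero. Each entry is a difference of multiplicities in two hyperplane sections, so its modulus is at most $\deg Z$.

A monomial is constant on $Z$ exactly when all its orders vanish. Therefore, by Lemma 2.2, for real $c,e$,

$$c\cdot\alpha+e\cdot\beta=0\text{ on }Z\iff Uc+Ve=0. \tag{4}$$

In particular $C=\ker(V-qU)$.

Every minor of $V-\zeta U$ is an integer polynomial in $\zeta$, with coefficients of modulus at most $n!\,(2d^l)^n$. Since $d\le Dl^{2l}$, the logarithm of this bound is at most the right side of (1). Suppose that (1) fails. The numerator of a nonzero rational root divides the lowest nonzero coefficient, so $q$ is not a root of any nonzero minor. Hence $V-qU$ has the largest rank that occurs in the pencil.

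*Step 4: the submanifold.* Following Wong (1974), put $E_0=\{0\}$ and $E_{j+1}=\{c\in\mathbb R^n:Vc\in UE_j\}$. These spaces increase to a space $E$ with $E=\{c:Vc\in UE\}$. For real $\zeta\ne0$,

$$(V-\zeta U)E=UE. \tag{5}$$

The left side is contained in the right because $VE\subset UE$. The converse follows by induction on $j$ from the identity $\zeta Uc=Vc-(V-\zeta U)c$ for $c\in E_{j+1}$.

The pencil induces a map from $\mathbb R^n/E$ to the quotient of its target by $UE$. This map is injective for $\zeta=0$, and so for all but finitely many $\zeta$. By (5), for $\zeta\ne0$ the rank of $V-\zeta U$ is $\dim UE$ plus the rank of the induced map. Step 3 then shows that the induced map is injective for $\zeta=q$. Thus $C\subset E$.

Let $M'$ be the component through $z_0$ of $\{z\in M:\lambda(z)\in E^\perp\}$. By (Z3) it is a manifold, and $\lambda:M'\to E^\perp$ is a submersion. It contains the arc near $z_0$.

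Under the hypothesis of $(*)$ we have $c\cdot\omega=0$ on $T_{z_0}M'$, so $c\in E$. By (4) and (5), both $c\cdot\alpha$ and $c\cdot\beta$ have the form $c'\cdot\omega$ with $c'\in E$. Both therefore vanish on $M'$, and $\tau=0$ because $\dot u_2\neq0$. So $(*)$ holds, contrary to Lemma 3.3. ∎

This completes the proof of Theorem 3.1.

## 4. Characterization of optimality by multipliers

We can now prove the main result.

**THEOREM 4.1.** *Let $m\ge2$, and let $B\subset\mathbb R^{1+m}$ be $G$, $G^+$, or $L_p$ with $p$ irrational. Then $B$ has no finite multiplier rule on $\mathbb R^m$. This remains true if each multiplier may lie in the polar of a cone of the same family, with the same $p$, of any dimension.*

PROOF. Suppose that there is a rule. Let $\nu\in B^+$ have $\nu_0\neq0$ and expose a single ray of $B$, through a point $y^*$. For a linear functional $\ell$ on $\mathbb R^{1+m}$, take

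$$g(x)=\Big(-\sum_{i=1}^m\nu_ix_i,\ \nu_0x_1,\dots,\nu_0x_m\Big),\qquad f(x)=\ell(g(x)),\qquad\bar x=0 .$$

The map $g$ is an isomorphism onto $\nu^\perp$. So $\bar x$ is optimal for both $f$ and $-f$ exactly when $\ell(y^*)=0$.

We let $\nu$ and $\ell$ depend on positive parameters $t$ and $s$. The exposed rays below are given by the cases of equality in the inequalities of Hölder and Gibbs.

*Case I: $B=L_p$, $\varphi=t^q$.* Take $\nu=(\nu_0,-t,-1,\dots,-1)$, where $\nu_0>0$ and $\nu_0^q-t^q=m-1$. Then $y^*=(\nu_0^{q-1},t^{q-1},1,\dots,1)$. Take $\ell(y)=ty_1-sy_2$.

*Case II: $B=G$, $\varphi=-\log$.* Take $\nu=(-h,\pi)$, where $\pi_i>0$, $\pi_1=t$, $\sum\pi_i=1$ and $h+\sum\pi_i\log\pi_i=0$. Then $y^*=(1,-\log\pi_1,\dots,-\log\pi_m)$. Take $\ell(y)=y_1-sy_0$.

*Case III: $B=G^+$, $\varphi=e^{-t}$.* Take $\nu=(1,r)$, where $r_1=t$ and $\sum e^{-r_i}=1$. Then $y^*=(\sum\pi_i\log\pi_i,\ \pi)$ with $\pi_i=e^{-r_i}$. Take $\ell(y)=y_1-s(y_1+\dots+y_m)$.

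In each case $\ell(y^*)=0$ means $s=\varphi(t)$. Join the conditions on $\nu$ to two copies of the rule, one for $f$ and one for $-f$. The resulting system is solvable only if $s=\varphi(t)$, and it is solvable for $(t,\varphi(t))$ whenever $0<t<1$.

Next write out the conditions on each multiplier $\mu$, in whatever dimension it has.

- $\mu\in L_q$ means that $\mu_0\ge0$ and $\sum|\mu_i|^q\le\mu_0^q$.
- $\mu\in G^+$ means that there are $\sigma,h,\pi_i\ge0$ with $\sum\pi_i=1$, $h+\sum\pi_i\log\pi_i=0$, $\mu_i=\sigma\pi_i$ and $\mu_0+\sigma h\ge0$.
- $\mu\in G$ means either that $\mu_0=0$ and all $\mu_i\ge0$, or that $\mu_0>0$ and there are $r_i>0$ with $\mu_i=\mu_0r_i$ and $\sum e^{-r_i}\le1$.

Classify the solutions by the signs of all unknowns and all polynomials, and by which of the remaining inequalities are strict. There are finitely many classes, so one of them occurs for uncountably many $t$. In this class, delete the unknowns that vanish and change the signs of the negative ones.

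The class is now a basic set for $\varphi$, with $u_1=t$ and $u_2=s$. Theorem 3.1 excludes Cases II and III. In Case I it shows that $q$, and hence $p$, is rational. ∎

**COROLLARY 4.1.** *For the cones of Theorem* 4.1 *and affine data, there is no dual program with all three of the following properties.*

(a) *Its objective is a fixed polynomial in the data and finitely many unknowns. Its constraints are a fixed polynomial formula in these and finitely many memberships in $B^+$.*

(b) *It satisfies weak duality.*

(c) *It attains the primal value whenever that value is finite.*

PROOF. Translate $\bar x$ to the origin and make $f(\bar x)=0$. The existence of a dual feasible point of value at most zero would be a rule. ∎

**EXAMPLE 4.1.** The last obstruction already occurs for ordinary posynomial programs in two variables, whose data are the exponents and the logarithms of the coefficients. Consider

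$$\text{Maximize } \pm x_1\ \text{ such that }\ e^{-x_1}+e^{-x_2}\le1,\quad tx_1+(1-t)x_2\le h,$$

where $0<t<1$ and $h=-t\log t-(1-t)\log(1-t)$. The only feasible point has $x_1=-\log t$. Suppose that there were a dual as in Corollary 4.1, with memberships in cones $G^+$. Dual feasible points of value at most $\pm s$ would exist for both signs exactly when $s=-\log t$. As in Case II, this contradicts Theorem 3.1.

For rational $p$ a rule exists, and we can estimate its size.

**THEOREM 4.2.** *Let $m\ge2$, and let $p>1$ be rational, with numerator $a$ in lowest terms.*

(a) *A rule of size $N$ and degree $D$ for $L_p$ on $\mathbb R^m$ satisfies*

$$\log a\le 2n^2\log 2D+9n^3\log 2n,\qquad n=2N+3 .$$

*In particular there is an absolute constant $c>0$ such that, for $D=2$ and all large $a$,*

$$N\ge c\,(\log a/\log\log a)^{1/3}.$$

(b) *On every $\mathbb R^l$ there is a rule for $L_p$ of degree two and size $O(m^2\log a)$. Apart from the memberships in $B^+$, it consists of linear conditions on the unknowns and three-dimensional second-order cone constraints.*

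PROOF. (a) The numbers $p$ and $q$ have the same numerator. The basic set obtained in Case I above uses at most the unknowns $t,s,\nu_0$ and those of the two copies of the rule. The data have degree at most two in $t,s,\nu_0$, so the set has degree at most $2D$. Apply (1).

(b) Call $r\in\mathbb R^m_+$ a *splitting* of $\nu\in L_q$ if

$$\textstyle\sum r_i=\nu_0,\qquad|\nu_i|\le r_i^{1/q}\nu_0^{1/p}\quad(1\le i\le m). \tag{6}$$

Every $\nu\in L_q$ has a splitting. Write $q=a/b$ and take the least $j$ with $2^j\ge a$. The inequality in (6) says that some $w\ge|\nu_i|$ satisfies

$$w^{2^j}\le r_i^{b}\,\nu_0^{a-b}\,w^{2^j-a}.$$

Express this by a binary tree of geometric means, as in Ben-Tal and Nemirovski (2001). The leaves form three blocks of equal entries, so at most two nodes on each level need a new unknown. Thus $O(\log a)$ constraints of the form $w_1^2\le w_2w_3$ with $w_2,w_3\ge0$ suffice.

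The unknowns of the rule are $\mu\in B^+$ and, for $1\le i\le m$:

- vectors $\nu^i,\tilde\nu^i\in\mathcal N$, with splittings $r^i,\tilde r^i$;
- a vector $\hat\nu^i\in\mathcal N$ and a scalar $\sigma_i$, with $\hat\nu^i_i=0$ and $|\sigma_i|\le\hat\nu^i_0$.

With $e_0,\dots,e_m$ the unit vectors, the rule requires $\mu+v$ to be stationary, where

$$v=\sum_{i=1}^m\Big[(r^i_i-\tilde r^i_i)\,e_0+(\nu^i_i-\tilde\nu^i_i+\sigma_i)\,e_i\Big].$$

If $\mathcal N=\{0\}$, then $v=0$. If $\mathcal N$ meets $\operatorname{int}B^+$, any stationary vector proves optimality, and $v=0$ may be chosen. In both cases the rule is correct by Lemma 2.1.

Otherwise, by strict convexity, $\mathcal N$ is the ray through a boundary point $\nu$ with $\nu_0=1$. Its only splitting is $r_i=|\nu_i|^q$. It exposes the ray through

$$y^*=\big(1,\ (-\operatorname{sgn}(\nu_i)|\nu_i|^{q-1})_{i=1}^m\big).$$

The vector $v$ ranges over the span of the vectors $|\nu_i|^qe_0+\nu_ie_i$ with $\nu_i\ne0$ and the vectors $e_i$ with $\nu_i=0$. This span is $(y^*)^\perp$. So $\mu+v$ ranges over $(B\cap\nu^\perp)^+$, and Lemma 2.1(a) applies. ∎

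The next example shows that a cone can be transcendental and still have a rule.

**EXAMPLE 4.2.** Let $B\subset\mathbb R^3$ have nonempty interior. Suppose that a polynomial formula $\Sigma(\nu,\mu)$ is equivalent to $\mu\in(B\cap\nu^\perp)^+$ for all nonzero $\nu\in\partial B^+$. Every proper face of $B$ is polyhedral. So, by Lemma 2.1, the following is a rule: either some $\mu\in B^+$ is stationary, or $\Sigma(\nu,\mu)$ holds for some nonzero $\nu\in\mathcal N$ and some stationary $\mu$.

For the power cone $\{y_1,y_3\ge0,\ |y_2|\le y_1^\theta y_3^{1-\theta}\}$, with any real $\theta\in(0,1)$, a point $\nu\in\partial B^+$ with $\nu_1\nu_3>0$ exposes the ray through

$$(\theta/\nu_1,\ -1/\nu_2,\ (1-\theta)/\nu_3).$$

For the exponential cone $\operatorname{cl}\{y_2>0,\ y_2e^{y_1/y_2}\le y_3\}$, a point $\nu\in\partial B^+$ with $\nu_1<0$ exposes the ray through

$$(1-\nu_2/\nu_1,\ 1,\ -\nu_1/\nu_3).$$

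For the remaining boundary points, the face depends only on the signs of the $\nu_i$. So $\Sigma$ exists in both cases.

The ice-cream cone used by Massam (1979) is linearly isomorphic both to a power cone and to $L_2$. Its deformations within the first family all have rules. Within the second, only the rational ones do.

## 5. The classical problem

Take now $B=\mathbb R_+$ and a nonlinear $g$. The conditions of Ben-Tal et al. (1976) use the cone of directions of constancy of $g$ at $\bar x$. Those of Thibault (1997) use instead subgradients along an infinite sequence of points. We construct one explicit constraint for which finitely many points cannot do the same work, wherever they are placed.

For $u>1$ put

$$\Psi(u)=\tfrac12\big[(u+1)^2\log(u+1)-2u^2\log u+(u-1)^2\log(u-1)\big],$$

$$H(u)=(u+1)\log(u+1)-2u\log u+(u-1)\log(u-1).$$

Then $\Psi'=H$ and $H'(u)=\log(1-u^{-2})$. So $H$ is strictly convex, and it decreases from $2\log2$ to $0$.

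Introduce unknowns $u_+,u_-$ with $u_\pm=u\pm1$. The equations giving the values $H(u)$ and $\Psi(u)$ are then balanced, because

$$du_+-2\,du+du_-=0,\qquad u_+du_+-2u\,du+u_-du_-=0 .$$

For $x_1>1$ and $0<x_2<2\log2$, define

$$\psi(x)=\int_{x_1}^\infty\max\{H(r)-x_2,\,0\}\,dr,$$

and let $w>1$ solve $H(w)=x_2$. If $x_1\ge w$, then $\psi(x)=0$ and $\nabla\psi(x)=0$. If $x_1<w$, then

$$\psi(x)=\Psi(w)-\Psi(x_1)-x_2(w-x_1),\qquad\nabla\psi(x)=(x_2-H(x_1),\ x_1-w). \tag{7}$$

In the second region the Hessian is

$$\begin{pmatrix}-H'(x_1)&1\\1&-1/H'(w)\end{pmatrix},$$

which is positive definite because $H'(x_1)<H'(w)<0$. The function $\psi$ is continuously differentiable and its zero set is convex. Its derivative along any line is therefore nondecreasing, so $\psi$ is convex.

By (7), the relation between $x$, $\psi(x)$ and $\nabla\psi(x)$ is described by a polynomial formula and balanced equations, with auxiliary unknowns.

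Let $Q=[2,3]\times[\tfrac14,1]$. Since $H(2)<1$ and $H(3)>\tfrac14$, the graph of $H$ over $(2,3)$ lies in the interior of $Q$. Define on $\mathbb R^2$

$$g(x)=-\min_{x'\in Q}\big\{\psi(x')+\tfrac12|x-x'|^2\big\}. \tag{8}$$

This is the negative of a Moreau envelope, so it is concave and has a Lipschitz gradient. The constraint $g(x)\ge0$ defines the set

$$A=\{x\in Q:x_2\ge H(x_1)\}.$$

**THEOREM 5.1.** *Let $g$ be given by* (8). *There is no polynomial formula $\mathcal R$ such that, for every linear $f$ and every $\bar x\in A$, the point $\bar x$ maximizes $f$ subject to $g\ge0$ if, and only if,*

$$\mathcal R\big(\bar x,\ \nabla f;\ (x^j,g(x^j),\nabla g(x^j))_{j=1}^k,\ w\big)$$

*holds for some points $x^1,\dots,x^k\in\mathbb R^2$ and some real vector $w$.*

PROOF. Write $T^+(Q,x')$ for the polar of the tangent cone to $Q$ at $x'$. The minimizer $x'\in Q$ in (8) is characterized by

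$$\nabla\psi(x')+x'-x\in T^+(Q,x'),$$

and $\nabla g(x)=x'-x$. As $Q$ is a rectangle, the relation between $x$, $g(x)$ and $\nabla g(x)$ is again described by a polynomial formula and balanced equations.

Take $2<u<3$, $\bar x=(u,H(u))$ and $f(x)=-sx_1-x_2$. Define $t$ by $(1-t)u^2=1$. The point $\bar x$ is optimal exactly when $s=-H'(u)=-\log t$.

If $\mathcal R$ existed, the classification by signs used in Theorem 4.1 would give a basic set for $-\log$. On it $s=-\log t$ would hold, and $t$ would take uncountably many values. This contradicts Theorem 3.1. ∎

At the points just used, the polar of the cone of directions of constancy is the ray through $(-H'(u),1)$. It is this ray that the values and gradients fail to define. The same construction gives a cone for which primal unknowns do not help.

**THEOREM 5.2.** *The closed convex cone*

$$B=\{(\sigma,\sigma x,\rho):\sigma\ge0,\ x\in Q,\ \rho\ge\sigma\psi(x)\}\subset\mathbb R^4$$

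*contains no line. It has no finite multiplier rule on $\mathbb R^2$, even if finitely many unknown vectors in $B$ are admitted in addition to those in $B^+$.*

PROOF. The cone is the closed conical hull of $\{1\}\times\{(x,\rho):x\in Q,\ \rho\ge\psi(x)\}$, and it clearly contains no line. A vector $(\mu_0,\mu',\mu_3)$ lies in $B^+$ exactly when $\mu_3\ge0$ and some $x\in Q$ satisfies

$$\mu'+\mu_3\nabla\psi(x)\in T^+(Q,x),\qquad\mu_0+\mu'\cdot x+\mu_3\psi(x)\ge0 .$$

So both $B$ and $B^+$ are described by polynomial formulae and balanced equations. The affine constraint $(1,x,0)\in B$ has the feasible set $A$. The points and objectives in the proof of Theorem 5.1 now give the same contradiction. ∎

REMARKS. 1. For $L_p$, the restriction on the available cones in Theorem 4.1 is essential. One unknown in $B$ can span the ray $B\cap\nu^\perp$, and Lemma 2.1 then gives a rule. Likewise, the system in Theorem 4.2(b) is correct for every real $p>1$ if the power cone constraints (6) are admitted.

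2. Theorem 4.2 shows that, in a fixed dimension, the least size of a rule of degree two is polynomially related to the number of digits of $a$. We have not determined the exact exponent.
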